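# AN ELEMENTARY PROOF OF COOPER'S LIMIT THEOREM FOR AN ALLOCATION POLICY IN REVENUE MANAGEMENT

Claude

*Autonomous unpublished manuscript*

Booking limits computed from a linear program are a standard way to ration perishable capacity. Cooper (2002) proved that they are asymptotically optimal when capacities and mean demands grow in proportion and normalized total demand converges in distribution to its mean. Normalized revenue then tends to the value of the linear program, in distribution and in expectation. If that value is positive, the ratio of revenue to optimal expected revenue tends to one in both senses. We prove all four statements, under the same hypotheses, from one pair of inequalities. The proof needs neither a continuous mapping theorem nor a theorem on convergence of expectations. It also leads to a necessary and sufficient condition on demand for normalized revenue to converge to the value of the linear program.

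## 1. INTRODUCTION

Airlines, hotels, and other sellers of perishable capacity must answer each request before they know what demand will follow. When products share resources, an optimal rule is usually too expensive to compute. A common substitute is to replace demand by its mean, solve a linear program (LP), and treat the solution as a list of sales quotas. Talluri and van Ryzin (2004) give a textbook account of such controls.

Gallego and van Ryzin (1994, 1997) and Talluri and van Ryzin (1998) showed that prices and bid prices taken from deterministic models earn nearly optimal expected revenue in large systems. Cooper (2002) established the corresponding result for quotas, and added convergence in distribution. His theorem, which consists of his Propositions 1 and 2, asks only that total demand obey a weak law of large numbers. It requires no independence and no second moments.

Much subsequent work estimates the revenue loss in more structured models; see Reiman and Wang (2008), Jasin and Kumar (2013), and Bumpensanti and Wang (2020). Those estimates rely on Poisson or similar arrivals, so they do not recover Cooper's theorem in its generality. Bai et al. (2023) and Li et al. (2024) allow highly variable or dependent demand, but use different linear programs and policies.

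The closest earlier proof, and the simplest published one we know at full generality, is Cooper's own. It is brief because it draws on the theory of weak convergence. Normalized revenue is written as a function of normalized demand. Rounding makes this function depend on the scale of the problem, so the proof appeals to an extended continuous mapping theorem from Billingsley (1968), for functions converging uniformly on compact sets. Bounded convergence then handles the expectations. A second application of the mapping theorem gives the ratio to the optimal value.

In this paper, we use monotonicity in place of continuity. Fix a fraction $\theta<1$. In a large system, it is very likely that every class receives at least $\theta$ times its mean demand. The policy then sells at least $\theta$ times every quota, and so earns at least $\theta$ times the LP value. If this happens with probability at least $\theta$, expected revenue is at least $\theta^2$ times the LP value. Both of Cooper's propositions follow by division. Rounding and randomness are absorbed by the same factor $\theta$, and no outside theorem is invoked.

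The model and the statements of Propositions 1 and 2 are Cooper's. The LP upper bound and its short proof, which we include, are also known. Cooper gives that proof and credits versions of the bound to Gallego and van Ryzin (1997) and Chen et al. (1998). Bounding an expectation by its contribution from one likely event is a standard device, namely Markov's inequality. Our contribution is the observation that these ingredients suffice for the whole theorem.

Sections 2 and 3 set out the model and the policy, and §4 contains the complete proof. In §5, which is not needed for that proof, we ask how far the demand condition can be weakened. Section 6 concludes.

## 2. PROBLEM FORMULATION

There are $m$ resources and $n$ customer classes. A sale to class $j$ earns the fare $f_j\geqslant 0$ and uses $a_{ij}\geqslant 0$ units of resource $i$. Write $f\equiv(f_j)$ and $A\equiv(a_{ij})$, and fix a positive $m$-vector $c$ and a finite nonnegative $n$-vector $\mu$. None of these data need be integers. Inequalities, minima ($\wedge$), and integer parts ($\lfloor\cdot\rfloor$) of vectors are taken coordinatewise.

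We consider problems indexed by $k=1,2,\ldots$. In problem $k$, the capacity vector is $kc$, and finitely many requests arrive, one at a time, during $(0,\tau]$. Let $D_j^{(k)}(t)$ count the class $j$ requests in $(0,t]$, and abbreviate the vector of totals $D^{(k)}(\tau)$ to $D^{(k)}$. Demand is unaffected by the seller's decisions and satisfies

$$ED^{(k)}=k\mu .$$

A policy $\pi$ accepts or rejects each request using only the history up to its arrival. It is *admissible* if its vector $N^\pi$ of total sales satisfies, almost surely,

$$AN^\pi\leqslant kc,\qquad 0\leqslant N^\pi\leqslant D^{(k)}. \tag{1}$$

The value $v^{(k)}$ is the supremum of $E(f\cdot N^\pi)$ over admissible policies.

## 3. THE POLICY

Let $x^*$ be any optimal solution of

$$\beta\equiv\max_x\{f\cdot x: Ax\leqslant c,\ 0\leqslant x\leqslant\mu\}. \tag{2}$$

In problem $k$, the allocation policy accepts a class $j$ request at time $t$ exactly when $D_j^{(k)}(t)\leqslant kx_j^*$. Its sales and revenue are therefore

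$$N^{(k)}=D^{(k)}\wedge\lfloor kx^*\rfloor,\qquad R^{(k)}\equiv f\cdot N^{(k)}. \tag{3}$$

Since $0\leqslant N^{(k)}\leqslant kx^*$, the policy is admissible and $0\leqslant R^{(k)}\leqslant k\beta$.

Nothing is lost by our taking fares to be nonnegative. A class with a negative fare would have $x_j^*=0$, and would contribute to neither $R^{(k)}$ nor $\beta$.

## 4. ASYMPTOTIC RESULTS

Cooper's hypothesis on demand is

$$k^{-1}D^{(k)}\xrightarrow{\mathcal D}\mu. \tag{4}$$

All limits in this paper are constants. For a constant $a$, the statement $X_k\xrightarrow{\mathcal D}a$ means that every ball centered at $a$ contains $X_k$ with probability tending to one. This agrees with the definition by continuity sets, because each such ball is a continuity set, and each continuity set either contains or misses such a ball. The problems need not share a probability space.

**PROPOSITION 1** (Cooper 2002). *If* (4) *holds, then as* $k\to\infty$,

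(i) $k^{-1}R^{(k)}\xrightarrow{\mathcal D}\beta$, *and*

(ii) $k^{-1}ER^{(k)}\to\beta$.

**PROOF.** Fix $\theta\in(0,1)$, and let $G_k\equiv\{D^{(k)}\geqslant\theta k\mu\}$. Every nonnegative vector close enough to $\mu$ is at least $\theta\mu$, so (4) gives $P(G_k)\to1$. Take $k$ so large that $P(G_k)\geqslant\theta$ and $\lfloor kx^*\rfloor\geqslant\theta kx^*$. (The latter holds once $(1-\theta)kx_j^*\geqslant1$ for every nonzero $x_j^*$.)

Because $\mu\geqslant x^*$, both terms of the minimum in (3) are at least $\theta kx^*$ on $G_k$. Hence

$$\theta k\beta\leqslant R^{(k)}\leqslant k\beta\quad\text{on }G_k. \tag{5}$$

Since $P(G_k)\geqslant\theta$, and $0\leqslant R^{(k)}\leqslant k\beta$ always, it follows that

$$\theta^2k\beta\leqslant ER^{(k)}\leqslant k\beta. \tag{6}$$

Divide (5) and (6) by $k$. As $\theta$ may be arbitrarily close to one, we obtain (i) and (ii). □

To compare the policy with the best possible one, we divide the same inequalities by $v^{(k)}$. The condition $\beta>0$ below is implicit in Cooper's statement. If $\beta=0$, the first step of the proof gives $v^{(k)}=0$, and the ratios are undefined.

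**PROPOSITION 2** (Cooper 2002). *If* (4) *holds and* $\beta>0$, *then* $v^{(k)}>0$ *for all large* $k$, *and as* $k\to\infty$,

(i) $R^{(k)}/v^{(k)}\xrightarrow{\mathcal D}1$, *and*

(ii) $ER^{(k)}/v^{(k)}\to1$.

**PROOF.** For any admissible $\pi$, taking expectations in (1) shows that $k^{-1}EN^\pi$ is feasible for (2). Thus $E(f\cdot N^\pi)\leqslant k\beta$, and so $v^{(k)}\leqslant k\beta$.

Fix $\theta\in(0,1)$. For large $k$, (6) now extends to $0<\theta^2k\beta\leqslant ER^{(k)}\leqslant v^{(k)}\leqslant k\beta$. Together with (5), this yields

$$\theta\leqslant\frac{R^{(k)}}{v^{(k)}}\leqslant\theta^{-2}\quad\text{on }G_k,\qquad\qquad \theta^2\leqslant\frac{ER^{(k)}}{v^{(k)}}\leqslant1 .$$

Since $P(G_k)\to1$ and $\theta$ may be arbitrarily close to one, both claims follow. □

This completes the proof of Cooper's theorem. No limit theorem for expectations is needed because the limit $\beta$ is also an upper bound for $k^{-1}R^{(k)}$ on every sample path. Only a lower bound has to be proved, and one event supplies it.

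## 5. IS THE DEMAND CONDITION NECESSARY?

The proof used (4) only to rule out shortfalls in demand. Fluctuations above the quotas do no harm.

**Example 1.** Take one resource and one class, with $f=A=c=1$ and $\mu=2$, so that $x^*=\beta=1$. Let $D^{(k)}$ equal $k$ or $3k$, each with probability $1/2$. Then (4) fails, but $R^{(k)}=v^{(k)}=k$ for every $k$.

A small change to the event $G_k$ gives the exact condition for Proposition 1. Let $J\equiv\{j:f_jx_j^*>0\}$. Classes outside $J$ contribute to neither $R^{(k)}$ nor $\beta$.

**PROPOSITION 3.** *In the setting of §§2–3, without assuming* (4), *the following are equivalent:*

(a) $P(D_j^{(k)}<\theta kx_j^*)\to0$ *for every* $j\in J$ *and every* $\theta\in(0,1)$;

(b) $k^{-1}R^{(k)}\xrightarrow{\mathcal D}\beta$;

(c) $k^{-1}ER^{(k)}\to\beta$.

*If they hold and* $\beta>0$, *then the conclusions of Proposition 2 hold as well.*

**PROOF.** Assume (a), fix $\theta\in(0,1)$, and redefine $G_k$ as the event that $D_j^{(k)}\geqslant\theta kx_j^*$ for all $j\in J$. Then $P(G_k)\to1$, because $J$ is finite. For large $k$, we have $N_j^{(k)}\geqslant\theta kx_j^*$ on $G_k$ for every $j\in J$, which gives (5). The rest of §4 applies unchanged. It proves (b), (c), and the final assertion.

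Assume (b). For each $\theta\in(0,1)$, we have $P(R^{(k)}\geqslant\theta k\beta)\to1$ (trivially so if $\beta=0$). Hence (6) holds for large $k$, and (c) follows.

Assume (c). Every term of $k\beta-R^{(k)}=\sum_{j\in J}f_j(kx_j^*-N_j^{(k)})$ is nonnegative. Term $j$ is at least $(1-\theta)kf_jx_j^*$ when $D_j^{(k)}<\theta kx_j^*$. Therefore, for $j\in J$ and $\theta\in(0,1)$,

$$(1-\theta)f_jx_j^*\,P(D_j^{(k)}<\theta kx_j^*)\leqslant\beta-k^{-1}ER^{(k)}\to0,$$

which is (a). □

## 6. CONCLUSIONS

Under Cooper's hypothesis, the allocation policy fills nearly all of every quota with probability close to one. Inequalities (5) and (6) record this fact, and with the LP upper bound they give all four of his limits. Conversely, normalized revenue can converge to the LP value only if each quota that earns revenue is nearly filled with probability tending to one. The argument concerns quotas fixed at the start of the horizon, and makes no claim about policies that re-solve the LP.
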